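# Exact orders of consistency for the wavelet estimator in nonparametric regression with widely dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wavelet estimator at resolution $2^k$ in fixed-design regression with $m$-extended negatively dependent errors. The range $m$ and the dominating constant $M$ may grow with the sample size $n$. For every integrable law dominating the errors, we determine up to constant factors the worst-case expected shortfall of the stochastic error, at any level and over any set of points. The lower bounds require a quasi-uniform partition and an effective sample size above a fixed constant. We deduce the exact worst-case order of the pointwise $p$th mean stochastic error. Under regular variation of the parameters, we also obtain a necessary and sufficient condition for a given rate of complete convergence to hold throughout the class of errors. For Hölder functions of order $\gamma$, interior points and a suitable wavelet, this gives the rate $(m\log(nM)/n)^{\gamma/(2\gamma+1)}$ under an explicit moment condition. No estimator improves this rate uniformly over a Hölder ball, even for errors with Gaussian tails.

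**MSC:** 62G05; 60F15; 60E15

**Keywords:** Wavelet estimator; Mean consistency; Complete consistency; Expected shortfall; $m$-extended negative dependence; Wide orthant dependence

## 1 Introduction

Suppose that we observe
$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,$$
where $g$ is an unknown function on $[0,1]$, the points $t_{ni}$ are deterministic, and the errors are centered. Divide $[0,1]$ into consecutive intervals $A_{ni}\ni t_{ni}$. For a real scaling function $\phi$ and an integer $k=k(n)\ge0$, put
$$E_0(x,y)=\sum_{j\in\mathbb Z}\phi(x-j)\phi(y-j),\qquad E_k(t,x)=2^kE_0(2^kt,2^kx).$$
The estimator of Antoniadis et al. [1] is
$$g_n(t)=\sum_{i=1}^n w_{ni}(t)Y_{ni},\qquad w_{ni}(t)=\int_{A_{ni}}E_k(t,x)\,dx .$$

Its consistency was studied by Li et al. [2] for associated samples, by Ding et al. [3] for extended negatively dependent (END) errors, and by Ding and Chen [4] for widely orthant dependent (WOD) errors. He and Chen [5] treated $m$-END errors. Assuming $2^k/n=O(n^{-\alpha})$, they obtained pointwise complete consistency under a moment of order $1+1/\alpha$. Under a moment of order $2+2/\alpha$, they obtained a stochastic error $o(n^{-r/2})$ for every $r<\alpha$. Related results for weighted estimators are in [6].

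We use one definition that covers all these orthant conditions.

**Definition 1.1** Let $m\ge1$ be an integer and let $M\ge1$. A vector $(\varepsilon_1,\dots,\varepsilon_n)$ is *$(m,M)$-END* if
$$P\Big(\bigcap_{i\in T}\{\varepsilon_i>x_i\}\Big)\le M\prod_{i\in T}P(\varepsilon_i>x_i),\qquad P\Big(\bigcap_{i\in T}\{\varepsilon_i\le x_i\}\Big)\le M\prod_{i\in T}P(\varepsilon_i\le x_i)$$
for all real $x_i$ and every index set $T$ whose distinct elements are at least $m$ apart.

A fixed $M$ with $m=1$ gives END [7], and fixed $m$ and $M$ give $m$-END [8]. Taking $m=1$ and letting $M=M_n$ grow gives WOD [9].

**Definition 1.2** For a random variable $X\ge0$ with $0<EX<\infty$, let $\mathcal E_n(m,M,X)$ be the class of centered $(m,M)$-END vectors with $P(|\varepsilon_i|>x)\le P(X>x)$ for all $i$ and all $x\ge0$.

Domination with a constant $C$ reduces to this case, by using the tail $\min\{1,CP(X>x)\}$.

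**Definition 1.3** Let $Z^*(u)=\inf\{x\ge0:P(|Z|>x)\le u\}$. The *expected shortfall* of $|Z|$ at level $\delta\in(0,1]$ is $\|Z\|_{(\delta)}=\delta^{-1}\int_0^\delta Z^*(u)\,du$.

Complete convergence for WOD sums has been studied in [10–12], among other papers. In particular, Lita da Silva [12] proved Bennett and Fuk–Nagaev inequalities containing $M_n$. He showed that polynomial growth of $M_n$ costs no moments in the Hu–Móricz–Taylor theorem. Two-sided estimates for general laws are known for independent sums; see Hitczenko and Montgomery-Smith [13]. For arbitrary dependence, Louart and Tan [14] give asymptotically sharp bounds.

In this paper we obtain a two-sided estimate between these extremes, with the exact dependence on $m$, $M$ and the law of $X$. To our knowledge, this estimate is new, as are the resulting necessary and sufficient conditions for growing $m$ and $M$. They sharpen the stochastic bounds in all three theorems of [5], and they yield uniform as well as pointwise results.

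Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $Z_n=O(r_n)$ *completely* if $\sum_nP(|Z_n|>Cr_n)<\infty$ for some $C$. We write $Z_n=o(r_n)$ *completely* if this holds for every $C>0$. The index $n$ is often omitted.

Section 2 contains the results, Section 3 the lemmas, and Section 4 the proofs of the theorems.

## 2 Main results

We use the following assumptions.

- **(H₁)** $\phi$ is continuous and decays faster than every power, and $\int E_0(x,y)\,dy=1$ for all $x$.
- **(H₂)** $\max_i|A_{ni}|\le C/n$.
- **(H₂)′** $c/n\le|A_{ni}|\le C/n$ for all $i$.
- **(H₃)** $g\in C^\gamma[0,1]$ for some $\gamma>0$, and $\int E_0(x,y)(y-x)^jdy=0$ for all $x$ and all integers $1\le j<\gamma$.

Here $C^\gamma$ is the Hölder class with $\lceil\gamma\rceil-1$ derivatives.

**Remark 2.1** The kernel identities hold for every sufficiently regular multiresolution analysis [15, Chap. 2]. Statements about $g_n-g$ are restricted to interior points, since the bias need not vanish at the endpoints. For example, if $\phi$ is even and $g\equiv1$, then $Eg_n(0)\to1/2$.

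For a nonempty set $I\subset[0,1]$, define
$$S_n(t)=g_n(t)-Eg_n(t),\qquad D_n=\sup_{t\in I}|S_n(t)|,$$
$$N=n/2^k,\qquad J=\#\{\lfloor2^kt\rfloor:t\in I\}.$$
Thus $J=1$ for a point, and $J\asymp2^k$ for a fixed interval. Given $\delta\in(0,1]$, let
$$\ell=\log(eJ/\delta),\qquad L=\ell+\log M,\qquad \rho=\frac N{mL}.$$
Write $Q=X^*$, so that $Q(u)=0$ for $u\ge1$, and put
$$\Gamma=\Big(\frac1\rho\int_{1/\rho}^\infty Q^2\Big)^{1/2},\qquad \Psi(s)=e^s\int_0^{e^{-s}/(\rho s)}Q,\qquad \Delta=\Gamma+\sup_{1\le s\le\ell}\Psi(s).$$

Our first result is nonasymptotic.

**Theorem 2.1** *Under (H₁) and (H₂), every error vector in $\mathcal E_n(m,M,X)$ satisfies $\|D_n\|_{(\delta)}\le C\Delta$. In particular,*
$$P(D_n>C\Delta)\le\delta .$$
*If (H₂)′ holds and $\rho\ge\rho_0$, then*
$$c\Delta\le\sup_{\mathcal E_n(m,M,X)}\|D_n\|_{(\delta)}\le C\Delta .$$
*The constants $c,C,\rho_0$ depend only on $\phi$ and the mesh constants. The lower bound remains true if the errors are required to be symmetric with $|\varepsilon_i|$ distributed as $X$.*

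**Remark 2.2** The term $\Psi(s)$ comes from about $mL/s$ errors that are large simultaneously. For Pareto tails $Q(u)=u^{-1/p}$ with $p>2$, and for $\rho\ge2$,
$$\Delta\asymp_p\Big(\frac{\kappa\ell}N\Big)^{1/2}+\Big(\frac J\delta\Big)^{1/p}\Big(\frac\kappa N\Big)^{1-1/p},\qquad \kappa=m\Big(1+\frac{\log M}\ell\Big).$$
Thus the worst errors behave like independent errors, each repeated $\kappa$ times.

We next consider mean consistency.

**Theorem 2.2** *Let $p>1$, $\tau=\min\{1/2,1-1/p\}$, and $\rho_*=N/(m\log(eM))$. For $t\in[0,1]$, let $R_n$ be the supremum of $\|S_n(t)\|_p$ over centered $(m,M)$-END errors with $\max_iE|\varepsilon_i|^p\le1$. Under (H₁) and (H₂),*
$$R_n\le C_p\min\{1,\rho_*^{-\tau}\}.$$
*Under (H₂)′ and $N\ge\rho_0$, the reverse inequality holds with another constant.*

**Remark 2.3** Assume (H₁), (H₂)′, (H₃), $0<t<1$, $2^k\to\infty$ and $N\to\infty$. By Theorem 2.2 and Lemma 3.3, $g_n(t)\to g(t)$ in $L_p$ for all such arrays if and only if
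$$m_n\log(eM_n)\,2^k/n\to0 .$$
Theorem 2.1 of [5] is the sufficiency part for fixed $m$ and $M$.

We turn to complete consistency. A positive sequence is *regular of index $a$* if it is within constant factors of a regularly varying sequence of index $a$. An array is *admissible* if its $n$th row belongs to $\mathcal E_n(m_n,M_n,X)$ for each $n$. For $n\ge2$, set
$$d_n=m_n\log(nM_n),\qquad \nu_n=\frac{N_n\log n}{d_n}.$$

**Theorem 2.3** *Assume (H₁) and (H₂)′. Let $\nu_n$, $J_n$ and $r_n$ be regular of indices $\alpha$, $\theta$ and $-\beta$, where $\theta\ge0$ and $0\le\beta<\alpha<1$. Consider the condition*
$$\sum_nJ_n\nu_nP(X>\nu_nr_n)<\infty. \tag{1}$$

*(i) $D_n=O(r_n)$ completely for every admissible array if and only if (1) holds and $\liminf r_n(\nu_n/\log n)^{1/2}>0$.*

*(ii) $D_n=o(r_n)$ completely for every admissible array if and only if (1) holds and $r_n(\nu_n/\log n)^{1/2}\to\infty$.*

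*For sufficiency, (H₂) is enough, and $N_n$ may be replaced by any smaller positive number in the definition of $\nu_n$.*

**Corollary 2.1** *Assume (H₁), (H₂)′, $\nu_n\asymp n^\alpha$ with $0<\alpha<1$, and $J_n\asymp n^\theta$.*

*(i) For $0\le\beta<\alpha/2$, we have $D_n=o(n^{-\beta})$ completely for every admissible array if and only if $EX^{(1+\theta+\alpha)/(\alpha-\beta)}<\infty$.*

*(ii) We have $D_n=O(\sqrt{n^{-\alpha}\log n})$ completely for every admissible array if and only if*
$$E\Big(\frac{X^2}{\log(e+X)}\Big)^{(1+\theta+\alpha)/\alpha}<\infty .$$
*For no $X$ can $O$ be replaced by $o$.*

**Remark 2.4** The pointwise setting of [5] has $\theta=0$ and $\nu_n\asymp N_n$.

- The moment $1+1/\alpha$ in [5, Theorem 2.2] is necessary for the class.
- The rate $o(n^{-r/2})$ in [5, Theorem 2.3] needs exactly the moment $(2+2\alpha)/(2\alpha-r)$, which is smaller than $2+2/\alpha$.
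- Less than the moment $2+2/\alpha$ already gives the best possible rate $\sqrt{n^{-\alpha}\log n}$.

All three conclusions persist when $M_n$ grows polynomially. Faster growth has an exact cost. Suppose that $N_n\asymp n^{\alpha_0}$, $m_n\asymp n^a$ and $\log M_n\asymp n^b$, with $b>0$ and $\alpha=\alpha_0-a-b\in(0,1)$. Then Theorem 2.3 shows that $S_n(t)\to0$ completely for every admissible array if and only if $E\,X^{1+1/\alpha}\log^{-1/\alpha}(e+X)<\infty$.

Adding the bias gives the following rates.

**Corollary 2.2** *Assume (H₁), (H₂)′ and (H₃). Let $d_n$ be regular of index less than $1$, and let*
$$2^k\asymp(n/d_n)^{1/(2\gamma+1)},\qquad r_n=(d_n/n)^{\gamma/(2\gamma+1)}.$$
*Let $I\subset(0,1)$ be a point or a compact interval. Then $\sup_I|g_n-g|=O(r_n)$ completely for every admissible array if and only if (1) holds. If $d_n\asymp\log n$, condition (1) reads*
$$E\frac{X^{4+1/\gamma}}{\log^{2+1/\gamma}(e+X)}<\infty\ \text{ for a point},\qquad E\frac{X^{4+2/\gamma}}{\log^{2+2/\gamma}(e+X)}<\infty\ \text{ for an interval}.$$

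For Lipschitz $g$, we thus obtain the pointwise rate $(\log n/n)^{1/3}$ under $EX^5\log^{-3}(e+X)<\infty$. Corollary 2.1 of [5], under its own smoothness assumptions, requires $EX^5<\infty$ and reaches only exponents below $1/3$.

Finally, the factor $d_n$ cannot be removed by changing the estimator.

**Theorem 2.4** *Assume (H₂)′ and $d_n/n\to0$. Let $X$ be the modulus of a standard normal variable, and fix $t\in(0,1)$ and $\gamma>0$. For every large $n$, there is an error vector in $\mathcal E_n(m_n,M_n,X)$ such that every estimator $\hat g$ satisfies*
$$\sup_{\|g\|_{C^\gamma}\le1}P\Big(|\hat g-g(t)|\ge c\,(d_n/n)^{\gamma/(2\gamma+1)}\Big)\ge\frac1{2n}.$$

## 3 Some important lemmas

We begin with standard facts.

**Lemma 3.1** *(i) The functional $\|\cdot\|_{(\delta)}$ is a norm, $Z^*(\delta)\le\|Z\|_{(\delta)}\le E|Z|/\delta$, and $P(|Z|>\|Z\|_{(\delta)})\le\delta$. For $\lambda>0$ and $P(F)>0$,*
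$$\min\{1,P(F)/\delta\}\,E(|Z|\mid F)\le\|Z\|_{(\delta)}\le\lambda^{-1}\log\big(Ee^{\lambda|Z|}/\delta\big).$$

*(ii) If $(Z_i)$ is $(1,M)$-END and the functions $f_i\ge0$ are all nondecreasing or all nonincreasing, then $E\prod f_i(Z_i)\le M\prod Ef_i(Z_i)$.*

*Proof* On an atomless extension of the probability space, $\|Z\|_{(\delta)}=\sup_{P(F)=\delta}E(|Z|\mid F)$. This formula, the monotonicity of $Z^*$ and Jensen's inequality give (i). For (ii), write $f_i(Z_i)=\int_0^\infty 1\{f_i(Z_i)>u\}\,du$ and apply the orthant inequalities. □

**Lemma 3.2** *Under (H₁) and (H₂), $|w_i(t)|\le C/N$ and $\sum_i|w_i(t)|\le C$. Moreover, there is $\eta\in(0,1/2]$ such that $E_0(x,y)\ge c$ whenever $|x-y|\le\eta$.*

*Proof* The decay of $\phi$ gives $|E_0(x,y)|\le C_a(1+|x-y|)^{-a}$ for every $a$, and the first two bounds follow.

The kernel is continuous and invariant under $(x,y)\mapsto(x+1,y+1)$. Also, $E_0(x,x)=\sum_j\phi(x-j)^2>0$, since $E_0(x,\cdot)$ has integral one. The last assertion follows by compactness. □

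**Lemma 3.3** *Under (H₁)–(H₃), uniformly on compact subsets of $(0,1)$,*
$$|Eg_n(t)-g(t)|\le C\big(2^{-k\gamma}+n^{-\min\{\gamma,1\}}\big).$$

*Proof* Replacing $Eg_n(t)$ by $\int_0^1E_k(t,x)g(x)\,dx$ costs $O(n^{-\min\{\gamma,1\}})$. Let $P_t$ be the Taylor polynomial of $g$ at $t$ of degree $\lceil\gamma\rceil-1$. Then $\int_{\mathbb R}E_k(t,x)P_t(x)\,dx=g(t)$, and $|g(x)-P_t(x)|\le C|x-t|^\gamma$ on $[0,1]$. By the decay of $E_0$, the remainder and the integral outside $[0,1]$ are both $O(2^{-k\gamma})$. □

The next lemma uses truncation and the exponential method, as in [12, 13]. Its treatment of residue classes by Hölder's inequality goes back to Hoeffding; see Janson [16]. In this lemma, $N$ is any positive number and $J$ is any positive integer.

**Lemma 3.4** *Let $(\varepsilon_i)$ be centered and $(m,M)$-END. Suppose that, for $1\le j\le J$,*
$$|b_{ji}|\le1/N,\qquad \sum_i|b_{ji}|P(|\varepsilon_i|>x)\le P(X>x)\quad(x\ge0).$$
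*Then $\big\|\max_j|\sum_ib_{ji}\varepsilon_i|\big\|_{(\delta)}\le14\Delta$.*

*Proof* By separating positive and negative weights, it suffices to obtain $7\Delta$ when $b_{ji}\ge0$. Since $uQ(u)\le\int_0^uQ$, we have $Q(e^{-s}/(\rho s))\le\rho s\Delta$. Hence
$$P(X>\rho s\Delta)\le\frac{e^{-s}}{\rho s},\qquad 1\le s\le\ell. \tag{2}$$
Put $y=\rho\ell\Delta$, $U_i=\max\{-y,\min\{\varepsilon_i,y\}\}$ and $V_i=\varepsilon_i-U_i$. By (2) with $s=\ell$,
$$\sum_ib_{ji}E|V_i|\le E(X-y)^+\le\int_0^{e^{-\ell}/(\rho\ell)}Q\le e^{-\ell}\Delta .$$
Therefore
$$\Big\|\max_j\Big|\sum_ib_{ji}(V_i-EV_i)\Big|\Big\|_{(\delta)}\le\frac{2J}\delta e^{-\ell}\Delta\le\Delta. \tag{3}$$

Let $a=2\rho\Delta$ and $\psi(z)=e^z-1-z$. Split the following integral at $1/2$, and use (2) with $s=2z$ on the upper part:
$$E\psi\Big(\frac{X\wedge y}a\Big)=\int_0^{\ell/2}(e^z-1)P(X>az)\,dz\le E\Big(\frac Xa\wedge\frac12\Big)^2+\frac1\rho\int_{1/2}^\infty e^{-z}dz .$$
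The first term on the right is at most $1/(4\rho)+\rho\Gamma^2/a^2\le1/(2\rho)$. So the whole expression is at most $2/\rho$.

Take $\lambda=N/(ma)$. Apply Hölder's inequality over the residue classes modulo $m$, then Lemma 3.1(ii), and then $Ee^{Z-EZ}\le\exp E\psi(|Z|)$. This gives
$$E\exp\Big(\pm\lambda\sum_ib_{ji}(U_i-EU_i)\Big)\le M\exp\Big(\frac1m\sum_iE\psi\big(Nb_{ji}|U_i|/a\big)\Big).$$
Since $Nb_{ji}\le1$ and $\psi$ is convex, the exponent is at most $(N/m)E\psi((X\wedge y)/a)\le2L$. By Lemma 3.1(i),
$$\Big\|\max_j\Big|\sum_ib_{ji}(U_i-EU_i)\Big|\Big\|_{(\delta)}\le\frac{\log(2JM/\delta)+2L}\lambda\le\frac{3L}\lambda=6\Delta .$$
Adding (3) completes the proof. □

For the lower bounds, we divide the errors into groups and make all groups near one point exceptional together. Grouping is a familiar device in lower bounds for Rademacher sums [17]. Common tail events are used in dependence-uncertainty problems [14, 18]. Here the coupling must also keep the joint density below $M$.

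**Lemma 3.5** *Let $J_0\ge J/2$ be an integer, and let $1\le s\le\ell$, $e^{-s}\le\pi\le1/2$ and $K=\max\{1,\lfloor L/(4s)\rfloor\}$. Let $F_{jh}$, $j\le J_0$, $h\le K$, be events of probability $\pi$ for a probability measure $\mu$. There are random elements $\omega_{jh}$, each with law $\mu$, such that:*

*(a) their joint law has density at most $M$ with respect to the product law;*

*(b) given the indicators $\chi_{jh}=1\{\omega_{jh}\in F_{jh}\}$, they are independent, with laws $\mu(\cdot\mid F_{jh})$ or $\mu(\cdot\mid F_{jh}^c)$;*

*(c) the event $F=\{\chi_{j1}=\dots=\chi_{jK}=1\text{ for some }j\}$ has probability at least $\delta/11$.*

*Proof* We specify indicators with mean $\pi$ and then sample according to (b). The density in (a) equals the density of the indicators with respect to independent Bernoulli variables.

If $sK\le\ell$, take independent indicators. Then $\pi^K\ge\delta/(eJ)$, so
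$$P(F)\ge1-e^{-\delta/(2e)}\ge\delta/11.$$

If $sK>\ell$, then $K\ge2$. Hence $4sK\le\ell+\log M$, and so $e^{3sK}\le M$. Let $J'=\min\{J_0,\lfloor1/\pi\rfloor\}$, and choose disjoint events $B_1,\dots,B_{J'}$ of probability $\pi$. Set $\chi_{jh}=1_{B_j}$ for $j\le J'$, and take the remaining indicators independently.

Under the product law, every possible configuration of the first $J'K$ indicators has probability at least
$$\pi^K(1-\pi)^{J'K}\ge\pi^K4^{-K}\ge e^{-3sK}\ge1/M.$$
This proves (a). Finally, $P(F)\ge J'\pi\ge\min\{J_0\pi,1/2\}\ge\delta/(2e)$. □

**Lemma 3.6** *Assume (H₁), (H₂)′ and $\rho\ge\rho_0$. Each of the following holds for some $(m,M)$-END vector with symmetric coordinates whose moduli are distributed as $X$.*

*(i) $\|D_n\|_{(\delta)}\ge c\Gamma$. If $EX^2<\infty$ and $\rho$ exceeds a constant depending on $X$, then also*
$$P(D_n\ge c\|X\|_2\rho^{-1/2})\ge c\delta.$$

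*(ii) For a prescribed $s\in[1,\ell]$, we have $\|D_n\|_{(\delta)}\ge c\Psi(s)$ and*
$$P\Big(D_n\ge\frac c{\rho s}\,Q\Big(\frac{Ce^{-s}}{\rho s}\Big)\Big)\ge c\delta .$$

*Proof* **Step 1: windows and groups.** Keep those values of $\lfloor2^kt\rfloor$, $t\in I$, that have the more frequent parity. This gives $J_0\ge J/2$ points $x_j\in I$ at mutual distances greater than $2^{-k}$. The windows $\{x\in[0,1]:|x-x_j|\le\eta2^{-k}\}$ are disjoint.

Since $N\ge\rho\ge\rho_0$, for large $\rho_0$ each window contains at least $c_1N$ consecutive intervals $A_i$. We may assume $c_1\le1/8$. For these intervals, $w_i(x_j)\asymp1/N$ by Lemma 3.2.

Fix $s$, and take $K$ from Lemma 3.5, so that $L/(8s)\le K\le L/s$. Put $q=\lfloor c_1N/(mK)\rfloor$. If $\rho_0\ge\max\{2,1/c_1\}$, then
$$q\ge1,\qquad c\rho s\le q\le\rho s,\qquad Kq\asymp N/m .$$
In each window, select $K$ groups, each consisting of $q$ disjoint blocks of $m$ consecutive indices. Let $W_{jhv}$ be the sum of $w_i(x_j)$ over block $v$ of group $(j,h)$. Then $W_{jhv}\asymp1/(Kq)$.

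**Step 2: the errors.** Let $\mu$ be the law of $(\sigma_v,U_v)_{v\le q}$, where the $\sigma_v$ are fair signs, the $U_v$ are uniform on $(0,1)$, and all are independent. For events $F_{jh}$ chosen below, take $\omega_{jh}$ from Lemma 3.5. Also take independent fair signs $\sigma'_j$.

Give every error in block $v$ of group $(j,h)$ the value $\sigma'_j\sigma_vQ(U_v)$, where $(\sigma_v,U_v)$ is read from $\omega_{jh}$. Give the unused indices independent copies of $\sigma_1Q(U_1)$.

The marginals are as required. The product law is invariant under sign changes, so the block values have joint density at most $M$ with respect to it. An $m$-separated index set meets each block at most once. Hence the vector is $(m,M)$-END.

Define
$$G_{jh}=\sum_vW_{jhv}\sigma_vQ(U_v).$$
Let $T_j$ have the law of $\sum_hG_{jh}$ when the groups are independent with laws $\mu(\cdot\mid F_{jh})$. On $F$, let $j$ be the first window whose indicators all equal one. Then
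$$D_n\ge\sigma_j'S_n(x_j)=\sum_hG_{jh}+R,$$
where $R$ is symmetric conditionally on all the $\omega$'s. Lemmas 3.1(i) and 3.5 now give
$$\|D_n\|_{(\delta)}\ge c\min_jET_j,\qquad P(D_n\ge x)\ge c\delta\min_jP(T_j\ge x). \tag{4}$$

**Step 3: proof of (i).** Take $s=1$ and
$$F_{jh}=\{G_{jh}>0\}\cup\{G_{jh}=0,\ \sigma_1=1\}.$$
By symmetry, $\pi=1/2$, and the conditional law of $G_{jh}$ is the $\mu$-law of $|G_{jh}|$.

Put $z=Q(1/\rho)$, $\zeta_v=\sigma_v\min\{Q(U_v),z\}$, $V=E\zeta_1^2$ and $Z=\sum_v\zeta_v$. Then $V\ge z^2/\rho$ and $V\ge\rho\Gamma^2$. We may assume $V>0$, since otherwise $\Gamma=0$. As $q\le\rho$,
$$EZ^2=qV,\qquad EZ^4\le3q^2V^2+qVz^2\le4q\rho V^2 .$$
By Hölder's inequality,
$$E|Z|\ge(EZ^2)^{3/2}(EZ^4)^{-1/2}\ge q\Gamma/2.$$
The expected modulus of a Rademacher sum is nondecreasing in the modulus of each coefficient. Thus $E_\mu|G_{jh}|\ge cE|Z|/(Kq)$, and $ET_j\ge c\Gamma$.

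If $EX^2<\infty$, then $\Gamma\ge\|X\|_2/(2\sqrt\rho)$ for large $\rho$. Also,
$$\|T_j\|_2\le C\|X\|_2/\sqrt q\le C\|X\|_2/\sqrt\rho.$$
The Paley–Zygmund inequality gives $P(T_j\ge c\|X\|_2\rho^{-1/2})\ge c$. Now (4) proves (i).

**Step 4: proof of (ii).** Take $\pi=e^{-s}$, and define $u_0$ by $(1-u_0)^q=1-2\pi$. Since $1-2\pi>1/4$, we have $2\pi/q\le u_0\le8\pi/q$.

Let $v_*$ be the index of the smallest $U_v$, and take
$$F_{jh}=\{U_{v_*}\le u_0,\ \sigma_{v_*}=1\}.$$
This event has probability $\pi$. Given it and the $U_v$, the other signs are independent and fair. Hence $T_j$ is the sum of the $K$ terms $W_{jhv_*}Q(U_{v_*})$ and a conditionally symmetric variable. Moreover,
$$E\big(Q(U_{v_*})\mid F_{jh}\big)=\frac1{2\pi}\int_0^{u_0}q(1-u)^{q-1}Q(u)\,du\ge\frac q{8\pi}\int_0^{2\pi/q}Q .$$
Since $q\le\rho s$, it follows that $ET_j\ge c\Psi(s)$. We also have $P\big(T_j\ge cq^{-1}Q(8\pi/q)\big)\ge1/2$. As $q\asymp\rho s$, (4) proves (ii). □

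The last lemma collects standard consequences of regular variation.

**Lemma 3.7** *Under the assumptions of Theorem 2.3, put $y_n=\nu_nr_n$ and $\Lambda(x)=\sum_{n:y_n<x}J_n\nu_n$. For large $x$, the function $\Lambda$ is within constant factors of a regularly varying function of index*
$$p_*=\frac{1+\theta+\alpha}{\alpha-\beta}>2.$$
*Moreover, $\Lambda(y_n)\asymp nJ_n\nu_n$ for large $n$, and $\sum_{n:y_n<x}J_n/r_n\le C\Lambda(x)/x$.*

*Condition (1) is equivalent to $E\Lambda(aX)<\infty$ for any one $a>0$. It implies that $EX^2<\infty$ and that $E(X-z)^+\le Cz/\Lambda(z)$ for large $z$.*

*Proof* The sequence $y_n$ has positive index $\alpha-\beta$. Let $n(x)$ be a regularly varying asymptotic inverse of a regularly varying sequence comparable with $y_n$. By Karamata's theorem [19, Sect. 1.5], the two sums are comparable with $nJ_n\nu_n$ and $nJ_n/r_n$, evaluated at $n=\lfloor n(x)\rfloor$. This proves the first three assertions.

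The series in (1) equals $E\Lambda(X)$. The remaining assertions follow from Potter's bounds, which give in particular $\Lambda(x)/x\ge c\Lambda(z)/z$ for $x\ge z$ and large $z$. □

## 4 Proofs of main results

*Proof of Theorem 2.1* Write $S_n(t)=\sum_j\phi(2^kt-j)Z_j$, where
$$Z_j=\sum_ib_{ji}\varepsilon_i,\qquad b_{ji}=2^k\int_{A_i}\phi(2^kx-j)\,dx .$$
We have $|b_{ji}|\le C/N$ and $\sum_i|b_{ji}|\le\|\phi\|_1$. With $\mathcal J=\{\lfloor2^kt\rfloor:t\in I\}$, the decay of $\phi$ gives
$$D_n\le C\sum_{l\in\mathbb Z}(1+|l|)^{-2}\max_{j\in\mathcal J}|Z_{j+l}| .$$
Apply Lemma 3.4 to each maximum, after dividing the weights by a constant. The triangle inequality then gives the upper bound. This argument also works with any smaller value of $N$.

The lower bound follows from parts (i) and (ii) of Lemma 3.6. □

*Proof of Theorem 2.2* Minkowski's inequality gives $R_n\le C$, so for the upper bound we may assume $\rho_*\ge1$. For a sufficiently large constant $C_0$, define $X$ by
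$$P(X>x)=C_0^{-1}\sum_i|w_i(t)|P(|\varepsilon_i|>x).$$
Then $EX^p\le1$, and Lemma 3.4 with $J=1$ gives
$$E|S_n(t)|^p\le C\int_0^1\Delta^p\,d\delta,\qquad\text{where }\ \ell=\log(e/\delta),\quad \rho\ge\rho_*/\ell .$$

First, $\Gamma\le\rho^{-\tau}\le(\ell/\rho_*)^\tau$. For $p\ge2$, this follows from $EX^2\le1$. For $p<2$, use $Q\le\rho^{1/p}$ on $[1/\rho,\infty)$.

For $s\le\ell/2$, Hölder's inequality gives
$$\Psi(s)\le e^{s/p}(\rho s)^{-(1-1/p)}\le(e/\delta)^{1/(2p)}(\ell/\rho_*)^{1-1/p}.$$
For $s>\ell/2$, we have $\rho s\ge\rho_*/2$. The function $\bar Q(u)=u^{-1}\int_0^uQ$ is nonincreasing, so
$$\Psi(s)\le\frac2{\rho_*}\bar Q\Big(\frac{2\delta}{e\rho_*}\Big).$$
Integrate the $p$th powers of these three bounds over $\delta$, using Hardy's inequality $\int_0^\infty\bar Q^p\le C_pEX^p$ for the last one. This gives
$$E|S_n(t)|^p\le C_p(\rho_*^{-p\tau}+\rho_*^{1-p})\le C_p\rho_*^{-p\tau}.$$

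For the lower bound, first let $\rho_*\ge\rho_0$. Apply Theorem 2.1 with $\delta=J=1$, so that $\rho=\rho_*$ and $\|\cdot\|_{(1)}=\|\cdot\|_1$. The choice $X\equiv1$ gives $\Gamma\ge(2\rho)^{-1/2}$. If $X$ equals $\rho^{1/p}$ with probability $1/\rho$ and is zero otherwise, then $\Psi(1)=\rho^{1/p-1}$. Hence $R_n\ge c\rho_*^{-\tau}$.

If $\rho_*<\rho_0\le N$, decrease $M$, and then $m$ if necessary, until $\rho_*\in[\rho_0,2\rho_0]$. This only shrinks the class, so $R_n\ge c$. □

*Proof of Theorem 2.3* We use the notation of Lemma 3.7 and consider only large $n$. Then $N_n\ge\nu_n\ge1$, so $J_n\le2n$. Consequently,
$$\delta\ge n^{-2}\quad\Longrightarrow\quad\ell\le4\log n\ \text{ and }\ \rho\ge\frac{\nu_n}{4\log n}. \tag{5}$$

**Sufficiency.** Assume (1), fix $\epsilon\in(0,1)$, and put
$$\delta_n=n^{-2}+\frac{J_nE(X-\epsilon y_n)^+}{\epsilon r_n}.$$
By Lemma 3.7,
$$\sum_n\delta_n\le C+\epsilon^{-1}E\Big(X\sum_{y_n<X/\epsilon}J_n/r_n\Big)\le C+CE\Lambda(X/\epsilon)<\infty .$$
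The same lemma gives $\delta_n\le C_\epsilon/n$, so $\delta_n\le1$ eventually.

We estimate $\Delta$ at level $\delta_n$. By (5), $\Gamma\le2\|X\|_2\sqrt{\log n/\nu_n}$. For every $z\ge0$,
$$\Psi(s)\le\frac z{\rho s}+e^sE(X-z)^+ .$$
If $\frac12\log n\le s\le\ell$, take $z=\epsilon y_n$. Since $e^s\le eJ_n/\delta_n$, we get $\Psi(s)\le(8+e)\epsilon r_n$.

If $1\le s<\frac12\log n$, take $z=\epsilon y_n/\log n$. Lemma 3.7 and Potter's bounds give
$$\Psi(s)\le4\epsilon r_n+C_\epsilon n^{1/2}(\log n)^{p_*+1}\frac{y_n}{\Lambda(y_n)}=(4\epsilon+o(1))r_n .$$
Theorem 2.1 therefore yields
$$\sum_nP\Big(D_n>C\big(\|X\|_2\sqrt{\log n/\nu_n}+\epsilon r_n\big)\Big)<\infty ,$$
with $C$ independent of $\epsilon$. This proves sufficiency in both parts. Only the upper bound of Theorem 2.1 was used, which also proves the final assertion of the theorem.

**Necessity of (1).** Suppose that (1) fails. By Lemma 3.7, the series diverges with $y_n$ replaced by $ay_n$, for every $a>0$. Hence there are $a_n\to\infty$ such that
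$$P_n=J_n\nu_nP(X>a_ny_n)$$
is not summable. Put $\delta_n=\min\{1,c_*P_n\}$, with $c_*>0$ small. The sum of $\delta_n$ over those $n$ with $\delta_n\ge n^{-2}$ diverges.

For such $n$, replace $M_n$ by $M'=M_n^{\ell/(4\log n)}$, which is at most $M_n$ by (5). The corresponding value $\rho'$ satisfies
$$\rho'\ell=\frac{N_n}{m_n(1+\log M_n/(4\log n))}\in[\nu_n,4\nu_n].$$
In particular, $\rho'\to\infty$. Lemma 3.6(ii), with $s=\ell$, gives an admissible row such that
$$P\Big(D_n\ge\frac c{\nu_n}Q\Big(\frac{C\delta_n}{J_n\nu_n}\Big)\Big)\ge c\delta_n .$$
If $Cc_*<1$, the argument of $Q$ is smaller than $P(X>a_ny_n)$, so the value of $Q$ exceeds $a_ny_n$. Thus $P(D_n\ge ca_nr_n)\ge c\delta_n$. Fill the other rows with zeros. For the resulting array, $\sum_nP(D_n>Cr_n)=\infty$ for every $C$.

**Necessity of the rate conditions.** We may now assume (1), so $EX^2<\infty$. At level $\delta=1/n$, we have $\rho\asymp\nu_n/\log n\to\infty$. Lemma 3.6(i) gives an admissible array with
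$$P\big(D_n\ge c\|X\|_2\sqrt{\log n/\nu_n}\big)\ge c/n$$
for all large $n$.

The sequence $z_n=r_n\sqrt{\nu_n/\log n}$ is regular, so $z_{n'}\le Cz_n$ for $n\le n'\le2n$. If $\liminf z_n=0$, then for every $C$ the inequality $P(D_{n'}>Cr_{n'})\ge c/n'$ holds throughout infinitely many disjoint ranges $[n,2n]$. The series therefore diverges. If $\liminf z_n<\infty$, the same holds for all sufficiently small $C>0$. □

*Proof of Corollaries 2.1 and 2.2* In Corollary 2.1, $\Lambda(y_n)\asymp n^{1+\theta+\alpha}$. We have $y_n\asymp n^{\alpha-\beta}$ in (i) and $y_n\asymp\sqrt{n^\alpha\log n}$ in (ii). Inverting these relations turns $E\Lambda(X)<\infty$ into the stated conditions. The last assertion of (ii) follows from Theorem 2.3(ii).

In Corollary 2.2, $\nu_n\asymp r_n^{-2}\log n$, and the bias is $O(r_n)$ by Lemma 3.3. So Theorem 2.3(i) applies. If $d_n\asymp\log n$, then $y_n\asymp r_n^{-1}\log n$, and hence
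$$n\asymp y_n^{2+1/\gamma}(\log y_n)^{-1-1/\gamma}.$$
Finally, $\Lambda(y_n)\asymp ny_n^2/\log n$ for a point, and $\Lambda(y_n)\asymp n^2$ for an interval. □

*Proof of Theorem 2.4* We use Le Cam's two-point method. Let $f$ be smooth and supported in $[-1,1]$, with $0\le f\le1$ and $f(0)=1$. Put
$$h=(d_n/n)^{1/(2\gamma+1)},\qquad a=c_0h^\gamma,\qquad g^0=0,\qquad g^1(x)=af((x-t)/h).$$
For small $c_0$, both functions lie in the unit ball of $C^\gamma$. The numbers $f_i=f((t_{ni}-t)/h)$ vanish outside a set of at most $Cnh$ consecutive indices.

Let $K=\lfloor\frac15\log(nM)\rfloor$. Cover this set by $K$ groups of $q$ blocks, each block having at most $m$ consecutive indices and some possibly being empty. We can take $q\le Cnh/d_n=Ch^{-2\gamma}$. Decreasing $c_0$, we may assume that $b=a\sqrt q\le1$.

Set $\varepsilon_i=f_iZ_v$ on block $v$, and $\varepsilon_i=0$ elsewhere. Within each group, $(Z_v)$ will be a standard Gaussian vector. Represent it by its normalized sum $\zeta_l$, $l\le K$, and its component orthogonal to the constant vector. Take these orthogonal components independent of each other and of all the $\zeta_l$.

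The standard normal density exceeds $1/5$ on $[-1,1]$. It is therefore a mixture of three laws: the uniform law on $[0,1]$ with weight $1/10$, the uniform law on $[-b,1-b]$ with weight $1/10$, and a remainder with weight $4/5$. Sample the $\zeta_l$ independently given their mixture labels, and choose the labels as follows.

- If $M\ge10^K$, use one common label for all groups.
- If $M<10^K$, use independent labels. Since $10^{2K}\le nM$, in this case $10^K<n$.

In both cases, the $Z_v$ have joint density at most $M$ with respect to the standard Gaussian law. So the errors belong to $\mathcal E_n(m,M,X)$. In both cases, for $n\ge10$, all labels select the first law with probability at least $1/n$, and the same is true of the second law.

Replacing $g^0$ by $g^1$ acts on the observations exactly as adding $b$ to every $\zeta_l$. The laws of $(\zeta_l)$ and $(\zeta_l+b)$ both dominate $n^{-1}$ times the uniform law on $[0,1]^K$. Hence the two laws of the data dominate a common measure of mass $1/n$. Since $g^1(t)-g^0(t)=a$,
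$$P_{g^0}\big(|\hat g|\ge a/2\big)+P_{g^1}\big(|\hat g-a|\ge a/2\big)\ge1/n ,$$
which proves the theorem. □
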